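# Seasoning to Taste: A Square-Root Law Between Discriminating and Generating

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining a generative model with a discriminator rests on the belief that judging samples takes less data than producing them. We determine how much less. Suppose that $n$ real samples suffice to train a good discriminator between the data and any given model, and that the data are close to a member of a model class of log-cardinality $B$. We show that pre-training on half of $N$ samples and refining on the other half learns the data in total variation, with the class entering the error only through a term $nB/N^2$. The classical term is $\sqrt{B/N}$. At constant accuracy, generation therefore needs $O(n+\sqrt{nB})$ samples. No assumption is made on dimension, smoothness, convexity or the capacity of the discriminators. We prove a matching lower bound against all estimators, including the dependence on the edge of a weak discriminator. It persists when discriminators are available at every noise level of a diffusion.

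## 1 Introduction

Discriminators are used to train generative models (Goodfellow et al., 2014), to boost them (Cranko and Nock, 2019) and to guide them (Kim et al., 2023). Husain, De Bortoli and Nock (2026) asked how closely distribution estimation is tied to binary classification. They derived from $f$-divergence duality a recipe that turns a model $\mu$ and a discriminator $h\in\mathcal H$ into the refined model $\mu\cdot f'^{-1}(h)$. They then bounded its distance to the data using the Rademacher complexity of $\mathcal H$.

That distance is the Integral Probability Metric (IPM) of $\mathcal H$ itself, in which a copy of the training set is also close to the data. Two questions remain open. If discrimination is possible with few samples, how many are needed to actually learn the distribution? And is pre-training followed by refinement the right way to spend them?

We answer both. Say that a discriminator has edge $\gamma$ if it achieves a fraction $\gamma$ of the advantage of the Bayes classifier. Suppose that $n$ real samples give edge $\gamma$ against any model, up to a tolerance $\varepsilon$, and that the data density $p$ is one of $e^B$ candidates. Once $N\gtrsim n\gamma^{-2}\log^2(2/\varepsilon)$, our refined model $\hat q$ satisfies
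$$
\mathbb E\|p-\hat q\|_1\ \lesssim\ \varepsilon+\frac{nB}{\gamma^2N^2}. \tag{1}
$$
The two halves of the data act multiplicatively. Pre-training leaves a Kullback–Leibler (KL) divergence of order $B/N$, which may be far above one. Refinement converts it into an $L^1$ error smaller by a factor of order $\gamma^2N/n$. Our contributions are as follows.

▷ **(Theorem 1)** A refinement recipe with a hyperbolic link, whose error after $T$ discriminators decays as $1/T$. The usual analysis of exponential tilting gives $1/\sqrt T$.

▷ **(Theorem 3)** The generalization bound (1), allowing for misspecification. It compares the sample complexities of generation and discrimination for every totally bounded class of densities.

▷ **(Theorem 6)** A lower bound showing that the last term of (1) is optimal jointly in $n$, $B$, $N$ and $\gamma\le 1/2$. It holds for all estimators, however they reuse their data.

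## 2 Related Work

We discuss refinement first, then statistical comparisons of classification and estimation.

Multiplying a density by exponentiated discriminators is the basis of boosted density estimation (Grover and Ermon, 2018; Cranko and Nock, 2019). Closely related boosting arguments appear in complexity theory (Trevisan, Tulsiani and Vadhan, 2009). Under our assumption, the standard analysis of that update gives error $\varepsilon+O(\gamma^{-1}\sqrt{\mathrm{KL}/T})$. For diffusion guidance, Verine et al. (2025) and Sahu, Banerjee and Wu (2026) study when a small cross-entropy controls the guidance term. Those results concern a particular sampler, whereas we ask what any procedure can achieve. The idea that pre-training only has to provide coverage for a later stage appears in Chen et al. (2025), where the later stage uses a given reward.

A class of $L^1$ metric entropy $B$ can be learned with $O(B/\varepsilon^2)$ samples (Yatracos, 1985), and this is the best bound in terms of $B$ alone. Yang (1999) gave a sufficient condition for classification to be as hard as estimating class probabilities. Gerber and Polyanskiy (2024) found a similar phenomenon in likelihood-free testing for several standard families. Jia and Polyanskiy (2025) treated orthosymmetric convex Gaussian sequence models. In these testing problems both distributions lie in the class. Here the fake distribution is arbitrary but known, as it is during refinement, and the class has no structure.

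Our upper bound borrows several tools:

- the hyperbolic entropy of Ghai, Hazan and Singer (2020);
- the constraint reduction of Cutkosky and Orabona (2018);
- restarts for sharp objectives (Yang and Lin, 2018);
- the progressive mixture (Yang and Barron, 1999), with the Soft-Bayes update of Orseau, Lattimore and Legg (2017).

In the well-specified case and at constant accuracy, a square-root bound already follows by composing the progressive mixture with ordinary boosting. We have not seen this stated. To our knowledge, the rate (1) and the lower bounds are new.

## 3 Preliminaries

**Notation.** Let $\Omega$ be a Polish space with a $\sigma$-finite reference measure. We identify distributions with their densities. Write $\langle h,u\rangle=\int hu$ and $\|u\|=\int|u|$. Thus $\|p-q\|$ is twice the total variation distance, and it is the IPM of all functions $h:\Omega\to[-1,1]$. For an integrable $g\ge0$ and a density $\mu$, let
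$$
\mathrm{KL}(g:\mu)=\int\Big(g\log\frac g\mu-g+\mu\Big).
$$
The integrand is nonnegative. We write $[k]=\{1,\dots,k\}$. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

**Discriminator learners.** A *learner* is a measurable, possibly randomized map that receives a density $q$ and $n\ge1$ samples, and returns $h:\Omega\to[-1,1]$. Only real samples are counted, since the model $q$ is known.

**Definition.** Let $\gamma\in(0,1]$ and $\varepsilon\in[0,1]$. A learner is *$(n,\gamma,\varepsilon)$-good for $p$* if, on $n$ i.i.d. samples from $p$,
$$
\mathbb E\langle h,p-q\rangle\ \ge\ \gamma\big(\|p-q\|-\varepsilon\big)\qquad\text{for every density }q. \tag{2}
$$
A class $\mathcal P$ is *$(n,\gamma,\varepsilon)$-discriminable* if one learner is good for all its members.

The classifier that answers "real" with probability $(1+h)/2$ has balanced error $\frac12-\frac14\langle h,p-q\rangle$. So for $\gamma=1$, condition (2) says that the expected excess classification risk is at most $\varepsilon/4$. Smaller $\gamma$ describes weak learners.

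Let $n_{\rm disc}(\varepsilon)$ be the least $n$ for which $\mathcal P$ is $(n,1,\varepsilon)$-discriminable. Let $n_{\rm gen}(\varepsilon)\ge1$ be the least sample size at which some estimator has $\sup_{p\in\mathcal P}\mathbb E\|p-\hat p\|\le\varepsilon$. The plug-in rule $h=\operatorname{sign}(\hat p-q)$ satisfies $\langle h,p-q\rangle\ge\|p-q\|-2\|p-\hat p\|$, so
$$
n_{\rm disc}(2\varepsilon)\le n_{\rm gen}(\varepsilon). \tag{3}
$$
Discriminability is therefore necessary for learning. Our subject is the converse.

## 4 How much data does seasoning need?

We introduce the link function, state the recipe, combine it with pre-training, and show that the combination is optimal. In the upper bounds we assume $\varepsilon>0$.

### 4.1 Ingredients from a hyperbolic link

We use the $f$-divergence generator whose conjugate and link are
$$
f^\star(h)=h+\varepsilon(\cosh h-1),\qquad f'^{-1}(h)=1+\varepsilon\sinh h .
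$$
Near $h=0$ this link makes corrections of relative size $\varepsilon$, so it adds little noise where the model is already right. For large $h$ it grows exponentially, so it can fill regions that the model has almost missed.

The link can be negative, which Husain et al. (2026) exclude by assumption. We repair this with a second discriminator that needs no data. For integrable $u$, let
$$
\Pi u=\frac{u_+}{\int u_+},\qquad 
s[u]=\begin{cases}1&\text{if }\int u_+\le1,\\ -\operatorname{sign}u&\text{otherwise.}\end{cases}
$$
If $\int u_+=0$, take $\Pi u$ to be any fixed density. Checking the two cases shows that, for every density $p$,
$$
\langle s[u],p-u\rangle\ \ge\ \int u_-+\Big|\int u_+-1\Big|\ =\ \|u-\Pi u\|. \tag{4}
$$

### 4.2 A recipe with a fast rate

Fix a base model $\mu$ and set $\eta=\gamma/30$. A *stage of length $\tau$* starts from a density $q$, with $\nu=(\mu+q)/2$ and $H_0=0$. For $t=1,\dots,\tau$:

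1. Form $u_t=q+\varepsilon\nu\sinh(\eta H_{t-1})$ and $q_t=\Pi u_t$.
2. Run the learner on $q_t$ and $n$ fresh samples to obtain $h_t$.
3. Set $H_t=H_{t-1}+z_t$, where $z_t=(h_t+2s[u_t])/3$.

The stage returns $\frac1\tau\sum_tq_t$. When $q=\mu$, we have $u_t=\mu\cdot f'^{-1}(\eta H_{t-1})$, which is the form of refinement found by Husain et al.

Define
$$
S=\lceil\log_4(2/\varepsilon)\rceil,\qquad T_0=\lceil\eta^{-2}\log(31/\varepsilon)\rceil,\qquad T_\star=2ST_0\asymp\gamma^{-2}\log^2(2/\varepsilon).
$$
Given a budget $T\ge T_\star$, the recipe runs $S$ stages. The first starts from $\mu$, and each later one starts from the previous output. Stage $j$ has length $T_0+\lfloor2^{j-S}T/4\rfloor$. There are at most $ST_0+T/2\le T$ calls to the learner.

**Theorem 1.** *If the learner is $(n,\gamma,\varepsilon)$-good for $p$, the output $\hat q$ satisfies, for every integrable $g\ge0$,*
$$
\mathbb E\|p-\hat q\|\ \le\ 3\varepsilon+\frac6\gamma\|p-g\|+\frac{1600\,\mathrm{KL}(g:\mu)}{\gamma^2T}.
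$$

*Proof sketch (full proof in Appendix A.1).* Fenchel duality bounds the cumulative advantage of the discriminators in a stage. For the hyperbolic link, the second-order term in this bound is proportional to the current error rather than constant. Each stage therefore divides the error by four, up to additive terms. ∎

Taking $g=p$ gives a bound in $\mathrm{KL}(p:\mu)$. Other choices of $g$ allow the base model to miss part of the data entirely. The recipe does not need to know the divergence, and it uses (2) only for the models it queries.

### 4.3 Generalization bounds for seasoned models

Let $(p_\theta)$ be a countable family of densities with a prior $\pi>0$. To pre-train on $X_1,\dots,X_m$, put $w_1=\pi$ and
$$
\mu_i=\sum_\theta w_i(\theta)p_\theta,\qquad 
w_{i+1}(\theta)=\frac{w_i(\theta)}2\Big(1+\frac{p_\theta(X_i)}{\mu_i(X_i)}\Big),\qquad 
\mu=\frac1m\sum_{i=1}^m\mu_i,
$$
with $0/0=1$.

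**Lemma 2.** *For every $\theta$ and every $0\le g\le p$,*
$$
\mathbb E\,\mathrm{KL}(g:\mu)\le \mathrm{KL}(g:p_\theta)+2\|p-g\|+\frac2m\log\frac1{\pi(\theta)}.
$$

The proof is in Appendix A.2. Given $N$ samples, set $T=\lfloor N/(2n)\rfloor$. Pre-train on $m=N-nT$ samples and refine with the rest.

**Theorem 3.** *Suppose that the learner is $(n,\gamma,\varepsilon)$-good for $p$ and that $N\ge2nT_\star$. Then, for every $\theta$,*
$$
\mathbb E\|p-\hat q\|\ \le\ 3\varepsilon+\min\Big\{\frac4\gamma\|p-p_\theta\|,\ \frac{6400\,n}{\gamma^2N}\mathrm{KL}(p:p_\theta)\Big\}+\frac{25600\,n}{\gamma^2N^2}\log\frac1{\pi(\theta)}.
$$

*Proof.* Fix $0\le g\le p$ and let $\alpha=\|p-g\|$. Apply Theorem 1 conditionally on $\mu$, and then Lemma 2:
$$
\mathbb E\|p-\hat q\|\le3\varepsilon+\frac{6\alpha}\gamma+\frac{1600}{\gamma^2T}\Big(\mathrm{KL}(g:p_\theta)+2\alpha+\frac2m\log\frac1{\pi(\theta)}\Big).
$$
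We have $T\ge N/(4n)$, $m\ge N/2$ and $\gamma^2T\ge6000$. The choice $g=p$ gives the second entry of the minimum. The choice $g=\min(p,p_\theta)$ has $\alpha=\frac12\|p-p_\theta\|$ and $\mathrm{KL}(g:p_\theta)\le\alpha$, and gives the first. ∎

**The discrimination term.** The discriminators enter only through $n$, $\gamma$ and $\varepsilon$. They need not lie in a class of small Rademacher complexity, so interpolating learners are covered.

**The approximation term.** Misspecification measured in KL is divided by the number of rounds. Refinement can therefore learn data lying far outside the pre-training class.

**The complexity term.** For $e^B$ models with a uniform prior, this term is at most $\varepsilon$ once $N\ge160\gamma^{-1}\sqrt{nB/\varepsilon}$. Neither ingredient gives such a bound alone. The classical entropy bound asks for order $B/\varepsilon^2$ samples. Theorem 1, started from the uniform mixture of the models, asks for order $nB/(\gamma^2\varepsilon)$.

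Applying Theorem 3 to an $\varepsilon$-net gives a converse to (3).

**Corollary 4.** *Let $\mathcal P$ be any class of densities, and let $\mathcal E(\varepsilon)$ be the logarithm of its $L^1$ covering number. Then*
$$
n_{\rm gen}(8\varepsilon)\ \lesssim\ n_{\rm disc}(\varepsilon)\log^2\frac2\varepsilon+\sqrt{\frac{n_{\rm disc}(\varepsilon)\,\mathcal E(\varepsilon)}{\varepsilon}}.
$$
*In particular, if $\mathcal E(\varepsilon)\le\varepsilon\,n_{\rm gen}(8\varepsilon)<\infty$, then $n_{\rm gen}(8\varepsilon)\lesssim n_{\rm disc}(\varepsilon)\log^2(2/\varepsilon)$.*

The last condition says that the classical bound $\mathcal E/\varepsilon^2$ is tight to within a factor $1/\varepsilon$. For every such class, convex or not, discriminating is as hard as generating, up to the squared logarithm and a constant factor in accuracy.

### 4.4 No recipe does better

Our lower bounds use distributions whose support can be tested pointwise long before it can be found.

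**Lemma 5.** *Suppose that $p(x)\in\{0,c(x)\}$ for a known function $c\ge0$. Suppose that $n$ samples yield $\phi:\Omega\to[-1,1]$ such that, on $\{c>0\}$,*
$$
\mathbb E\phi(x)\ge\gamma\ \text{ if }p(x)>0,\qquad \mathbb E\phi(x)\le-\gamma\ \text{ if }p(x)=0.
$$
*Then the learner returning $h=\phi$ on $\{q<c\}$ and $h=-1$ elsewhere is $(n,\gamma,0)$-good for $p$.*

*Proof.* In every case, $\mathbb E h(x)\,(p(x)-q(x))\ge\gamma|p(x)-q(x)|$. Integrate over $x$. ∎

**Example (symmetric matrices).** For a symmetric $A\in\mathbb F_2^{d\times d}$, let $p_A$ be uniform on the pairs $(v,Av)$ with $v\in\mathbb F_2^d$. This is the structure behind the key distribution scheme of Blom (1984).

A real sample $(w,Aw)$ tests a point $(v,y)$ by checking whether $w\cdot y=v\cdot Aw$. By symmetry this says $w\cdot(y-Av)=0$. As in Freivalds (1977), a point outside the support fails with probability $1/2$. Let $\phi=1$ if all $n$ checks pass and $\phi=-1$ otherwise. Lemma 5 gives edge $1-2^{1-n}$. Hence $n_{\rm disc}(\varepsilon)\le\lceil\log_2(4/\varepsilon)\rceil$ in every dimension.

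Now draw $A$ uniformly, and let $\hat q$ be any estimate from $N<d$ samples. Consider the overlap $\sum\min(p_A,\hat q)$. Pairs whose $v$ lies in the span of the observed inputs contribute at most $2^{N-d}$. For any other $v$, the vector $Av$ is conditionally uniform on an affine space of dimension at least $d-N$. To see this, write the bilinear form in a basis containing $v$ and a basis of that span. These pairs therefore contribute at most $2^{N-d}$ in expectation, and
$$
\mathbb E\|p_A-\hat q\|\ge2-2^{N-d+2}.
$$
Here $B\asymp d^2$. At constant accuracy, discrimination takes $O(1)$ samples and generation takes $\Theta(\sqrt B)$.

The general lower bound replaces the algebra with a random code.

**Theorem 6.** *Let $\gamma\in(0,1)$, $\delta\in(0,1]$ and $\Gamma=\log\frac1{1-\gamma^2}$. Suppose that*
$$
n\delta\ge C\log\frac2{1-\gamma},\qquad N\ge \frac{Cn}{\Gamma}\log\frac2\gamma .
$$
*Then there are an $(n,\gamma,0)$-discriminable class $\mathcal P$ on a finite set and a model $\mu$ with*
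$$
\log|\mathcal P|\lesssim\frac{\delta\Gamma N^2}n,\qquad \max_{p\in\mathcal P}\mathrm{KL}(p:\mu)\lesssim\frac{\delta\Gamma N}n,
$$
*such that every estimator using $N$ samples has $\max_{p\in\mathcal P}\mathbb E\|p-\hat q\|\ge\delta/10$.*

*Proof sketch (full proof in Appendix A.3).* We construct a code of constant rate in which a proposed symbol can be weakly checked against one other random symbol. A sample reveals one symbol of an unknown codeword. Few samples then suffice for checking, while reconstruction requires a constant fraction of all the symbols. ∎

For $\gamma\le1/2$ we have $\gamma^2\le\Gamma\le2\gamma^2$. The bound on $\mathrm{KL}(p:\mu)$ then shows that the last term of Theorem 1 is optimal, even for estimators that see all $N=nT$ samples at once. The bound on $\log|\mathcal P|$ gives the following law.

**Corollary 7.** *Let $\gamma\le1/2$ and $r=nB/(\gamma^2N^2)$. Suppose that $C/n\le r\le1$ and $N\ge Cn\gamma^{-2}\log^2\frac2{\gamma r}$. Then*
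$$
\sup_{\mathcal P}\ \inf_{\hat q}\ \max_{p\in\mathcal P}\ \mathbb E\|p-\hat q\|\ \asymp\ \frac{nB}{\gamma^2N^2},
$$
*where $\mathcal P$ ranges over $(n,\gamma,0)$-discriminable classes with $\log|\mathcal P|\le B$.*

*Proof.* Use Theorem 3 with $\varepsilon=r$, and Theorem 6 with $\delta$ a small constant multiple of $r$. ∎

An $(n,1-\varepsilon/2,0)$-good learner is also $(n,1,\varepsilon)$-good. So for nearly Bayes-optimal discriminators, Theorem 6 matches the complexity term up to a factor $\log(2/\varepsilon)$.

Discriminator guidance trains a discriminator at every noise level, which might seem to provide more information. In the worst case it does not improve the law.

**Proposition 8.** *For every $\varepsilon\in(0,1]$, the class in Theorem 6 can be replaced by a class of finitely supported laws on $\mathbb R$ with the same conclusions and the following further property. For every $\sigma>0$ there is a learner that, given $n$ clean samples from any $p\in\mathcal P$, satisfies (2) with $p*\mathcal N(0,\sigma^2)$ in place of $p$.*

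The proof is in Appendix A.4.

## 5 Conclusion

At constant accuracy and for $n\le B$, the cost of generating is at most of the order of the geometric mean of the cost of discriminating and the description length of the model. Pre-training followed by refinement attains this bound, and in the worst case nothing improves on it.

The results are statistical: the recipe evaluates mixtures and normalizing integrals, and we make no claim about running time. We have not determined whether the factor $\log^2(2/\varepsilon)$ in $T_\star$ is needed, or the exact logarithmic factor at $\gamma=1$. Proposition 8 uses data spread over many scales, so noise-conditional discriminators may still help when the range of scales is bounded.

## A Appendix

### A.1 Proof of Theorem 1

Let $K=\mathrm{KL}(g:\mu)$, which we may assume finite. Let $\alpha=\|p-g\|$ and $\Lambda=\log(31/\varepsilon)$. We first study one stage of length $\tau\ge T_0$, conditionally on its starting density $q$. Put
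$$
\rho=\|p-q\|,\qquad e_t=\|p-q_t\|+\|q_t-u_t\|.
$$

**Progress in one round.** By (4) and $|h_t|\le1$,
$$
3\langle z_t,p-u_t\rangle\ge\langle h_t,p-q_t\rangle-\|q_t-u_t\|+2\|q_t-u_t\|.
$$
The samples of round $t$ are independent of $q_t$, so (2) applies conditionally on the past. Since $\gamma\le1$, $\gamma/3=10\eta$ and $|z_t|\le1$,
$$
\mathbb E\langle z_t,g-u_t\rangle\ge10\eta(\mathbb Ee_t-\varepsilon)-\alpha. \tag{5}
$$

**The potential.** Let $\Phi_t=\varepsilon\int\nu\cosh(\eta H_t)$, so that $\Phi_0=\varepsilon$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\Phi_t\le\Phi_{t-1}+\eta\langle z_t,u_t-q\rangle+\eta^2\Phi_{t-1}.
$$
Since $\cosh\le1+|\sinh|$, we also have
$$
\Phi_{t-1}\le\varepsilon+\|u_t-q\|\le\varepsilon+e_t+\rho .
$$

The conjugate of $\cosh x-1$ is $y\operatorname{arsinh}y-\sqrt{1+y^2}+1$, which is at most $|y|\log(1+2|y|)$. Apply the Fenchel–Young inequality with $x=\eta H_\tau$ and $y=(g-q)/(\varepsilon\nu)$, and integrate against $\varepsilon\nu$. On $\{\nu=0\}$ we have $g=q=0$ almost everywhere. We obtain
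$$
\eta\langle H_\tau,g-q\rangle\le\Phi_\tau-\Phi_0+\Psi,\qquad 
\Psi=\int|g-q|\log\Big(1+\frac{4|g-q|}{\varepsilon(\mu+q)}\Big).
$$
Summing the potential inequality and using $H_\tau=\sum_tz_t$ gives
$$
\sum_{t=1}^\tau\langle z_t,g-u_t\rangle\le\frac\Psi\eta+\eta\sum_{t=1}^\tau(\varepsilon+e_t+\rho). \tag{6}
$$

**Bounding $\Psi$.** Where $|g-q|\le e^2(\mu+q)$, the logarithm is at most $\Lambda$. Elsewhere we must have $g>q$, so $|g-q|\le g$ and $g>e^2\mu$. At those points the logarithm is at most $\Lambda+\log(g/\mu)$. Also, because $\log(g/\mu)>2$ there,
$$
g\log(g/\mu)\le2\big(g\log(g/\mu)-g+\mu\big).
$$
Hence $\Psi\le\Lambda\|g-q\|+2K\le\Lambda(\rho+\alpha)+2K$.

**One stage.** Let $\bar e=\frac1\tau\sum_t\mathbb Ee_t$. Combine (5) and (6), divide by $\eta\tau$, and use $\Lambda\le\eta^2\tau$:
$$
10(\bar e-\varepsilon)-\frac\alpha\eta\le(\rho+\alpha)+\frac{2K}{\eta^2\tau}+(\varepsilon+\bar e+\rho).
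$$
By convexity of the norm, the output $q'$ of the stage satisfies
$$
\mathbb E\|p-q'\|\le\bar e\le\frac\rho4+\frac{3\varepsilon}2+\frac{4\alpha}\gamma+\frac{200K}{\gamma^2\tau}.
$$

**All stages.** Stage $j$ has length at least $2^{j-S}T/4$, and the initial error is at most $2$. Iterating,
$$
\mathbb E\|p-\hat q\|\le2\cdot4^{-S}+\sum_{j=1}^S4^{j-S}\Big(\frac{3\varepsilon}2+\frac{4\alpha}\gamma+\frac{800K\,2^{S-j}}{\gamma^2T}\Big)\le3\varepsilon+\frac{6\alpha}\gamma+\frac{1600K}{\gamma^2T}.\qquad∎
$$

### A.2 Proof of Lemma 2

Assume $\mathrm{KL}(g:p_\theta)<\infty$, and let $r_i=p_\theta/\mu_i$. Since $w_i(\theta)\ge2^{-i}\pi(\theta)$, the function $r_i$ is bounded. Almost surely the update keeps the weights summing to one. Hence $w_{m+1}(\theta)\le1$, that is,
$$
\sum_{i=1}^m\log\frac{1+r_i(X_i)}2\le\log\frac1{\pi(\theta)}.
$$
The quantity $\log\frac{1+r}2$ is at least $\frac12\log r$ and at least $-\log2$. Use the first bound against $g$ and the second against $p-g$:
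$$
\int p\log\frac{1+r_i}2\ \ge\ \frac12\int g\log r_i-\|p-g\|\ =\ \frac{\mathrm{KL}(g:\mu_i)-\mathrm{KL}(g:p_\theta)}2-\|p-g\|.
$$
As $X_i$ is independent of $\mu_i$, taking expectations gives the stated bound for $\frac1m\sum_i\mathbb E\,\mathrm{KL}(g:\mu_i)$. Convexity of KL in its second argument finishes the proof. ∎

### A.3 Proof of Theorem 6

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Let $b\in(0,1/2]$, let $V$ be an integer with $D:=(V-1)b^2\ge C_0\log(1/b)$, and let $M=\lceil e^{D/3}\rceil$. There exist signs*
$$
J_{vw}(a,a')=J_{wv}(a',a)\in\{\pm1\}\qquad(v\ne w\in[V],\ a,a'\in[M])
$$
*and a set $\mathcal C\subseteq[M]^V$ with $|\mathcal C|\ge M^{V/5}$ such that, for all $y\in\mathcal C$, $v\in[V]$ and $a\in[M]$,*
$$
\frac1{V-1}\sum_{w\ne v}J_{vw}(a,y_w)\ \begin{cases}\ge0.95\,b&\text{if }a=y_v,\\ \le0.9\,b&\text{if }a\ne y_v.\end{cases} \tag{7}
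$$

*Proof.* Under $\mathbb P_0$, let the signs with $v<w$ be independent and uniform. For fixed $y\in[M]^V$, let $\mathbb P_y$ be the same law, except that the $\binom V2$ signs $J_{vw}(y_v,y_w)$ have mean $b$. Let $G_y$ be the event that (7) holds for all $v$ and $a$.

Under $\mathbb P_y$, the left side of (7) is an average of $V-1$ independent signs. Their mean is $b$ if $a=y_v$ and zero otherwise. By Hoeffding's inequality,
$$
\mathbb P_y(G_y^c)\le V\big(e^{-D/800}+Me^{-0.405D}\big)\le 6Db^{-2}e^{-D/800}\le0.01
$$
when $C_0$ is large.

The divergence of a sign with mean $b$ from a uniform sign is $\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}$. For $b\le1/2$ this is at most $0.524\,b^2$. Thus
$$
\mathrm{KL}(\mathbb P_y:\mathbb P_0)\le0.262\,VD\le0.786\,V\log M.
$$
By data processing,
$$
\mathbb P_y(G_y)\log\frac1{\mathbb P_0(G_y)}\le \mathrm{KL}(\mathbb P_y:\mathbb P_0)+\log2.
$$
For large $C_0$ this gives $\mathbb P_0(G_y)\ge M^{-0.8V}$. The $\mathbb P_0$-expected number of $y$ satisfying (7) is therefore at least $M^{V/5}$, and some choice of signs has at least that many. ∎

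**Parameters.** Set
$$
(b,\ell)=\begin{cases}(210\gamma,\ 1)&\text{if }\gamma\le1/420,\\[2pt] \big(\tfrac12,\ 51200\log\frac2{1-\gamma}\big)&\text{otherwise.}\end{cases}
$$
In both cases $\ell b^2\asymp\Gamma$ and $\log(1/b)\le\log(2/\gamma)$. For large $C$, the hypotheses give $n\delta\ge\ell$ and $N\ell\ge n$. Let
$$
k=\lfloor n\delta/\ell\rfloor,\qquad V=1+\lceil20N\delta/k\rceil.
$$
Then
$$
20N\ell/n\le V-1\le41N\ell/n,\qquad 20N\delta\le kV\le22N\delta .
$$
Consequently $D\asymp\Gamma N/n$. For large $C$, Lemma 9 applies and $\log M\ge20\log2$.

**The class.** Let $\Omega=\{\star\}\cup([k]\times[V]\times[M])$. For $y=(y^1,\dots,y^k)\in\mathcal C^k$, define
$$
p_y(\star)=1-\delta,\qquad p_y(i,v,a)=\frac\delta{kV}\,\mathbf 1\{a=y^i_v\}.
$$
Let $\mu$ put mass $1-\delta$ on $\star$ and spread the rest uniformly. Then
$$
\mathrm{KL}(p_y:\mu)=\delta\log M\lesssim\delta\Gamma N/n,\qquad 
\log|\mathcal P|\le kV\log M\lesssim\delta\Gamma N^2/n.
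$$

**Discriminating is easy.** We apply Lemma 5 with $c(\star)=1-\delta$, $\phi(\star)=1$ and $c=\delta/(kV)$ elsewhere. Fix $x=(i,v,a)$. Call a training sample a *hit* if it has the form $(i,w,a')$ with $w\ne v$. Give it the score $J_{vw}(a,a')-0.925b$.

The number $U$ of hits is binomial with mean at least $n\delta/(2k)\ge\ell/2$. Given $U$, the scores are i.i.d. and lie in an interval of length $2$. By (7), their mean is at least $b/40$ if $p_y(x)>0$, and at most $-b/40$ otherwise.

If $\gamma\le1/420$, let $\phi(x)$ be half the score of the first hit, or zero if there is none. Its expectation has the correct sign and magnitude at least $(1-e^{-1/2})\,b/80\ge\gamma$.

Otherwise let $\phi(x)$ be the sign of the total score. By Hoeffding's inequality, the probability that it is wrong or zero is at most
$$
\mathbb Ee^{-U/12800}\le e^{-\mathbb EU/25600}\le e^{-\ell/51200}=\frac{1-\gamma}2 .
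$$
In both cases Lemma 5 shows that $\mathcal P$ is $(n,\gamma,0)$-discriminable.

**Generating is hard.** Draw $y$ uniformly from $\mathcal C^k$. Its entropy is at least $\frac15kV\log M$. Its mutual information with $N$ samples is at most
$$
N\,\mathrm{KL}(p_y:\mu)=N\delta\log M\le\tfrac1{20}kV\log M.
$$
The conditional entropy of $y$ is therefore at least $0.15\,kV\log M$.

Given an estimate $\hat q$, let $\hat y^i_v$ maximize $\hat q(i,v,\cdot)$. Let $\bar P$ be the average over $(i,v)$ of $\mathbb P(\hat y^i_v\ne y^i_v)$. By subadditivity and Fano's inequality, the conditional entropy is at most $kV(\log2+\bar P\log M)$. Hence $\bar P\ge0.1$.

Whenever $\hat y^i_v\ne y^i_v$, the error on $\{(i,v)\}\times[M]$ is at least
$$
\Big|\frac\delta{kV}-\hat q(i,v,y^i_v)\Big|+\hat q(i,v,\hat y^i_v)\ge\frac\delta{kV}.
$$
Summing over $(i,v)$ gives $\mathbb E\|p_y-\hat q\|\ge\delta\bar P\ge\delta/10$. ∎

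### A.4 Proof of Proposition 8

Identify the set $\Omega$ of Appendix A.3 with $[W]$, and take large integers $L$ and $R>W$. Replace each $p\in\mathcal P$, and also $\mu$, by the law of $R^IX$. Here $X$ has the original law and $I$ is independent and uniform on $[L]$. The map $(i,x)\mapsto R^ix$ is injective. So cardinality, divergences and the estimation lower bound are unchanged, and Lemma 5 still applies to the clean laws.

Fix $\sigma>0$, and write $p_\sigma$ for the new law convolved with $\mathcal N(0,\sigma^2)$. Call the scale $i$ *resolved* if $R^i\ge\sigma\sqrt R$. All unresolved scales except at most one satisfy $R^i\le\sigma/\sqrt R$. Let $\kappa$ be the density of $\mathcal N(0,\sigma^2)$ conditioned on $|z|<\sigma\sqrt R/2$, and put
$$
\tilde p=\frac1L\sum_{i\text{ resolved}}\ \sum_{x\in[W]}p(x)\,\kappa(\cdot-R^ix)+\frac{\#\{i\text{ unresolved}\}}L\,\kappa .
$$
Shifting a Gaussian by $t$ changes its density by at most $|t|/\sigma$ in $L^1$. Hence, with $Z$ standard normal,
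$$
\|\tilde p-p_\sigma\|\le\frac2L+\frac W{\sqrt R}+2\,\mathbb P\big(|Z|\ge\sqrt R/2\big).
$$
Choose $L$ and $R$, independently of $\sigma$ and $p$, so that this is at most $\gamma\varepsilon/2$.

The centres of the bumps in $\tilde p$ are distinct multiples of the smallest resolved power of $R$, so the bumps have disjoint supports. Thus $\tilde p$ has the two-valued form required by Lemma 5. Use the test $\phi(x)$ of Appendix A.3 on the bump centred at $R^ix$, and the value $1$ on the bump at the origin. The resulting $h$ satisfies $\mathbb E\langle h,\tilde p-q\rangle\ge\gamma\|\tilde p-q\|$ for every density $q$. Therefore
$$
\mathbb E\langle h,p_\sigma-q\rangle\ge\gamma\|p_\sigma-q\|-2\|\tilde p-p_\sigma\|\ge\gamma\big(\|p_\sigma-q\|-\varepsilon\big).\qquad∎
$$
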